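\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\cP{{\mathcal{P}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{assmp}{Assumption}[section]
\numberwithin{equation}{section}

\title{Nagumo's Theorem for Differential Inclusions with Bounded Convex Values on Compact Sets: A Characterization of the Radon--Nikod\'ym Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Nagumo's viability theorem holds on all compact subsets of a Banach space, for all bounded upper semicontinuous multifunctions with closed convex values, if and only if the space has the Radon--Nikod\'ym property. In every space without this property we construct a time-dependent linear control system on a compact convex set that satisfies the tangential condition but has no viable arc on any interval $[0,T]$, whatever the initial state. For a constant closed bounded convex velocity set $C$ with $0\notin C$, the viability theorem holds on all boundedly compact sets exactly when $C$ has the Radon--Nikod\'ym property.
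\end{abstract}

\section{Introduction}
The tangential condition of \cite{na42}, extended to differential inclusions in finite dimensions in \cite{ha81} among others, reads
$$
\Gamma(t,y)\cap T_X(y)\ne\emptyset\quad\text{for every $t\ge0$ and $y\in X$},
$$
where $\Gamma$ is an upper semicontinuous, convex-valued multifunction and $T_X(y)$ is the contingent cone to the state constraint $X$. It is the standard test for the existence of an arc that solves $x'\in\Gamma(t,x)$ and stays in $X$. In infinite dimensions it must be combined with some compactness, since even Peano's theorem fails there (see \cite{ce72,go75}), and in the separable case it can fail at every initial state (see \cite{hj10}).

The viability theorems for such multifunctions that are known to us impose compactness on the velocities. The theorem of \cite{de88} bounds their measure of noncompactness. Those of \cite{cnv07,ga98} require compact or weakly compact values even when the constraint is locally compact. To obtain admissible arcs for recursive variational problems in nonreflexive spaces, Sagara \cite[Proposition 4.1]{sa17} assumes that $X$ is weakly compact and convex and that $\Gamma(t,\cdot)$ has a convex graph. He also requires both a weakly compact envelope for the velocities and the estimate of \cite{de88}. Since the states already lie in a weakly compact set, one may ask whether bounded velocities would suffice. Counterexamples to Peano's theorem do not decide this, because a continuous tangent vector field on a compact set always has solutions.

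This paper answers the question. Bounded velocities suffice if the space has the Radon--Nikod\'ym property (RNP); this direction is a routine use of Euler polygons. The converse is the main contribution. A single nondifferentiable Lipschitz curve does not give it, because a tangent vector is required at \emph{every} point of $X$. We build a Cantor family of such curves in which each point obtains a tangent vector either from its own curve or from neighboring ones. There are two main consequences. First, for every closed bounded convex set $C$ without the RNP and with $0\notin C$, some boundedly compact set has a contingent vector in $C$ at each point and yet contains no nonconstant $W^{1,1}$-arc (Proposition \ref{const}). Second, in every space without the RNP, a system $x'\in A(t)x+C(t)$ with Lipschitz data on a norm compact convex set satisfies the tangential condition and has no local solution from any initial state at time $0$ (Proposition \ref{linear}). We have not found either phenomenon in the literature. For a different characterization of the RNP by families of curves, see \cite{os14}.

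The second example meets all hypotheses of \cite[Assumption 4.1]{sa17} except the two on compactness of velocities, provided that upper semicontinuity is understood in the sense of Hausdorff. For systems with convex graphs on weakly compact convex sets, we show that neither this proviso nor the time dependence can be removed. In every Banach space, upper semicontinuity in the sense of Vietoris gives arcs from all initial states, and autonomy gives arcs from a dense set of them (Theorem \ref{convex}).

Section 2 collects the tools. Section 3 contains the positive results, and Section 4 the counterexamples and the resulting characterization.

\section{Preliminaries}
\subsection{Arcs and the Radon--Nikod\'ym Property}
Let $E$ be a real Banach space, not necessarily separable, with closed unit ball $B$, and let $\Omega=[0,\infty)$. An \textit{arc} on an interval $I$ is an element of $W^{1,1}_{\mathrm{loc}}(I,E)$, that is, a locally absolutely continuous function that is norm differentiable a.e. Equivalently, it is an indefinite Bochner integral. The \textit{slopes} of $x$ on $I$ are the vectors $(x(t)-x(s))/(t-s)$ with $s<t$ in $I$. Lebesgue measure is denoted by $|\cdot|$.

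If $u$ is $k$-Lipschitz and vanishes on a measurable set $N$, then composition with linear functionals gives
\begin{equation}\label{van}
\|u(t)-u(s)\|\le k\,|[s,t]\setminus N|\quad\text{for $s<t$}.
\end{equation}
Any function satisfying \eqref{van} has derivative $0$ at the density points of $N$.

We use the following standard facts; see \cite{bo83} and \cite[Chapter 5]{bl00}. The first may be taken as a definition.

\begin{thm}\label{rnp}
A closed bounded convex set $C\subset E$ has the RNP if and only if every function $[0,1]\to E$ with slopes in $C$ is differentiable a.e. Weakly compact convex sets have the RNP. The space $E$ has the RNP, meaning that $B$ does, if and only if every absolutely continuous function $[0,1]\to E$ is differentiable a.e.
\end{thm}

For instance, $\ell^1$ has the RNP, whereas $c_0$, $L^1[0,1]$ and $C[0,1]$ do not. The next two lemmas are probably folklore.

\begin{lem}\label{curve}
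If a closed bounded convex set $C$ fails the RNP, then there are $c\in C$ and a $1$-periodic, almost nowhere differentiable function $g:\R\to E$ with $g(0)=0$ and slopes in $C-c$.
\end{lem}

\begin{proof}
Take $u:[0,1]\to E$ with slopes in $C$ whose Borel set $N$ of points of nondifferentiability has measure $m>0$. The assignment $1_{[s,t]}\mapsto u(t)-u(s)$ extends to a bounded operator $S:L^1[0,1]\to E$, and $S1_H\in|H|C$ for every measurable $H$. Put $\psi(t)=|N\cap[0,t]|$ and define $w$ on $[0,m]$ by $w(\psi(t))=S1_{N\cap[0,t]}$. Then $w$ has slopes in $C$.

At a density point $t\in N$ we have $\psi'(t)=1$ and $(u-w\circ\psi)'(t)=0$, so $w$ is not differentiable at $\psi(t)$. The remaining points of $[0,1]$ are mapped onto a null set, because $\psi$ is Lipschitz and $\psi'=1_N$ a.e. Hence $w$ is almost nowhere differentiable. Let $c=w(m)/m$, and extend $g(s)=w(ms)/m-sc$ periodically from $[0,1]$.
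\end{proof}

\begin{lem}\label{codim}
If $E$ fails the RNP, then there is a biorthogonal sequence $(e_n,f_n)_{n\ge1}$ in $E\times E^*$ such that $E_0=\bigcap_n\ker f_n$ fails the RNP.
\end{lem}

\begin{proof}
Take $g$ from Lemma \ref{curve} with $C=B$, and define the bounded operator $R:E^*\to L^2[0,1]$ by $Rp=\langle p,g\rangle'$. Since $E$ is not reflexive, no closed subspace of finite codimension in $E^*$ is reflexive. Thus $R$ is bounded below on no such subspace.

Given $(e_i,f_i)_{i<n}$, let $Qy=y-\sum_{i<n}\langle f_i,y\rangle e_i$. Choose $f_n$ of norm one that annihilates $e_1,\dots,e_{n-1}$ and satisfies $\|Rf_n\|_2\le2^{-n}/\|Q\|$. Choose $y\in2B$ with $\langle f_n,y\rangle=1$ and put $e_n=Qy$. The resulting sequence is biorthogonal, and $\sum_n\|Rf_n\|_1\|e_n\|<\infty$. Hence $u=\sum_n\langle f_n,g\rangle e_n$ is an arc on $[0,1]$. The function $g-u$ is absolutely continuous, almost nowhere differentiable, and $E_0$-valued.
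\end{proof}

\subsection{Contingent Cones and Upper Semicontinuity}
A vector $z$ belongs to the \textit{contingent cone} $T_X(y)$ if there are $h_n\downarrow0$ and $z_n\to z$ in norm with $y+h_nz_n\in X$. If $X$ is convex, then $T_X(y)$ is the closed cone generated by $X-y$, and therefore
\begin{equation}\label{polar}
T_X(y)=\{z\mid\langle p,z\rangle\le0\text{ for all $p\in E^*$ maximized over $X$ at $y$}\}.
\end{equation}

Let $\Gamma:\Omega\times X\twoheadrightarrow E$ have nonempty bounded values, and give $X$ the weak topology. We call $\Gamma$ \textit{Vietoris upper semicontinuous} if every norm open set containing $\Gamma(t,y)$ contains the values of $\Gamma$ near $(t,y)$. It is \textit{Hausdorff upper semicontinuous} if this holds for the open $\delta$-neighborhoods of $\Gamma(t,y)$. It is \textit{scalarly upper semicontinuous} if the support function $\sigma(p,\Gamma(t,y))=\sup_{z\in\Gamma(t,y)}\langle p,z\rangle$ is upper semicontinuous in $(t,y)$ for each $p\in E^*$. Each notion implies the next, and the first two agree for compact values. On a norm compact set $X$ the weak and norm topologies coincide.

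\section{Existence of Admissible Arcs}
\subsection{Assumptions}
An \textit{admissible arc} from $\xi_0\in X$ is an arc $x:\Omega\to X$ such that
\begin{equation}\label{IVP}
x'(t)\in\Gamma(t,x(t))\ \text{a.e.},\qquad x(0)=\xi_0.\tag{IVP}
\end{equation}
The same problem on $[0,T]$ is denoted by $(\mathrm{IVP}_T)$.

\begin{assmp}\label{A1}
\begin{enumerate}[\rm(i)]
\item $X$ is nonempty and $X\cap rB$ is weakly compact for every $r>0$.
\item $\Gamma$ is scalarly upper semicontinuous with closed convex values, and $\Gamma([0,T]\times X)$ is bounded for every $T>0$.
\item $\Gamma(t,y)\cap T_X(y)\ne\emptyset$ for all $(t,y)\in\Omega\times X$.
\end{enumerate}
\end{assmp}

\begin{assmp}\label{A2}
$X$ is weakly compact and convex, and $\Gamma(t,\cdot)$ has a convex graph for every $t\in\Omega$.
\end{assmp}

\begin{rem}
Proposition 4.1 of \cite{sa17} uses both assumptions in a separable space, together with weak-to-norm upper semicontinuity and two further conditions, items (iii) and (vii) of its Assumption 4.1. These are the weakly compact envelope and the estimate for the measure of noncompactness. Applied to singletons, the estimate forces norm compact values, so the Vietoris and Hausdorff notions agree there. Without it they lead to different answers.
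\end{rem}

\subsection{Two Existence Results}
Call a locally Lipschitz function $x:I\to X$ a \textit{scalar solution} if
\begin{equation}\label{scal}
\langle p,x(t)-x(s)\rangle\le\int_s^t\sigma(p,\Gamma(r,x(r)))\,dr\quad\text{for $p\in E^*$ and $s<t$ in $I$}.
\end{equation}
Such functions are obtained by the classical polygon method of \cite{ha81,na42}.

\begin{lem}\label{euler}
Under Assumption \ref{A1}, the following hold.
\begin{enumerate}[\rm(i)]
\item For every $(t_0,\xi)\in\Omega\times X$ there is a scalar solution on $[t_0,\infty)$ with $x(t_0)=\xi$.
\item A scalar solution on $I$ has slopes in $\overline{\mathrm{co}}\,\Gamma(I\times X)$, and $x'(t)\in\Gamma(t,x(t))$ wherever $x'(t)$ exists.
\item A pointwise weak limit of a sequence of scalar solutions on a compact interval is a scalar solution.
\end{enumerate}
\end{lem}

\begin{proof}
Part (ii) follows from the separation theorem and the upper semicontinuity of the integrand in \eqref{scal}. It gives a common Lipschitz constant in (iii), which then follows from Fatou's lemma.

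By concatenation, it suffices to prove (i) on $[t_0,T]$. Fix $n\ge1$. Consider the triples $(b,u,\theta)$, where $b\in[t_0,T]$ and $u:[t_0,b)\to E$ and $\theta:[t_0,b)\to[t_0,b)$ are strongly measurable, such that $x(t)=\xi+\int_{t_0}^tu$ satisfies $x(b)\in X$ and, for all $t\in[t_0,b)$,
$$
t-\tfrac1n\le\theta(t)\le t,\quad x(\theta(t))\in X,\quad u(t)\in\Gamma(\theta(t),x(\theta(t)))+\tfrac1nB.
$$
Order them by extension. Since $\Gamma$ is bounded and $X$ is closed, Zorn's lemma gives a maximal triple. If $b<T$, the tangential condition extends it by a short interval on which $u$ is constant and $\theta=b$. Hence $b=T$. Denote the corresponding functions by $x_n$ and $\theta_n$.

The $x_n$ have a common Lipschitz constant and lie within $O(1/n)$ of a fixed set $X\cap rB$. Apply the Eberlein--\v Smulian theorem at rational times and take a diagonal subsequence. Along it, $x_n(t)$ converges weakly for every $t$ to a Lipschitz function $x(t)\in X$. Also $x_n(\theta_n(t))\to x(t)$ weakly. Fatou's lemma now yields \eqref{scal}.
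\end{proof}

Combining Lemma \ref{euler} with Theorem \ref{rnp} gives the first existence result.

\begin{thm}\label{pos}
Let Assumption \ref{A1} hold, and let $\overline{\mathrm{co}}\,\Gamma([0,T]\times X)$ have the RNP for every $T>0$, as is the case if $E$ has the RNP. Then there is an admissible arc from every $\xi_0\in X$.
\end{thm}

The second result needs no hypothesis on the space. Its proof begins with a variant of the observation, going back to Choquet, that Vietoris upper semicontinuity allows nearby values to leave a given value only near a compact set; see \cite{dr79}.

\begin{thm}\label{convex}
Let $E$ be any Banach space and let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}[\rm(i)]
\item If $\Gamma$ is Vietoris upper semicontinuous, then there is an admissible arc from every $\xi_0\in X$.
\item If $\Gamma$ is independent of $t$, then there is an admissible arc from every point of a norm dense subset of $X$.
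\end{enumerate}
\end{thm}

\begin{proof}
(i) Fix $t$. We claim that $G=\Gamma(t,\cdot)$ is either compact-valued or constant. Suppose that $G(y)$ contains a sequence $(c_n)$ with no convergent subsequence, and that $z\in G(\bar y)\setminus G(y)$ for some $\bar y\in X$. Let $r_n\le1$ be the least $r\ge0$ with $z+r(c_n-z)\in G(y)$. Since $G(y)$ is closed and bounded, $\inf_nr_n>0$. By convexity of the graph,
$$
u_n:=z+(1-\tfrac1n)r_n(c_n-z)\in G\bigl((1-\tfrac1n)y+\tfrac1n\bar y\bigr)\setminus G(y).
$$
The sequence $(u_n)$ has no convergent subsequence, so its complement is an open set containing $G(y)$. This contradicts upper semicontinuity. Thus every noncompact value equals $G(X)$. If $G(y_0)$ is noncompact, then so is $G((1-r)y+ry_0)$ for all $y\in X$ and $0<r\le1$, since it contains a translate of $rG(y_0)$. Letting $r\downarrow0$ gives $G(y)=G(X)$, which proves the claim.

If $G$ is constant, its value contains $0$. Indeed, for each $p\in E^*$, the tangential condition at a maximizer of $p$ over $X$ gives $z\in G(X)$ with $\langle p,z\rangle\le0$, so $0$ cannot be strictly separated from $G(X)$. Hence $\Gamma(t,\cdot)$ is compact-valued for every $t$ outside the closed set
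$$
N=\{t\in\Omega\mid0\in\Gamma(t,y)\text{ for all $y\in X$}\}.
$$

Choose increasing finite unions $U_k$ of compact intervals in $\Omega\setminus N$ that eventually contain each compact subset of $\Omega\setminus N$. Let $x_k$ be a continuous function that starts at $\xi_0$, is a scalar solution on each component of $U_k$, and is constant on the gaps. On each $[0,T]$ the $x_k$ satisfy \eqref{van} with a common constant. So does a pointwise weak limit $x$ of a subsequence, and thus $x'(t)=0\in\Gamma(t,x(t))$ a.e.\ on $N$. On a compact interval $I\subset\Omega\setminus N$, the function $x$ is a scalar solution. The set $\Gamma(I\times X)$ is norm compact, being the image of a compact space under a compact-valued upper semicontinuous multifunction. By Lemma \ref{euler}(ii) and Theorem \ref{rnp}, $x$ is differentiable and solves the inclusion a.e.\ on $I$.

(ii) Let $x$ be a scalar solution from $\xi\in X$, and put $x_h(t)=h^{-1}\int_t^{t+h}x(r)\,dr$. This is a $C^1$-function with values in $X$. If $\langle q,y\rangle+\langle p,z\rangle\le a$ on the graph of $\Gamma$, then \eqref{scal} gives $\langle q,x_h(t)\rangle+\langle p,x_h'(t)\rangle\le a$. The graph is closed and convex, so $x_h'(t)\in\Gamma(x_h(t))$. Finally, $x_h(0)\to\xi$ as $h\downarrow0$.
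\end{proof}

\section{Nonexistence of Admissible Arcs}
\subsection{A Cantor Family of Curves}
We modify a nondifferentiable curve on a sequence of shrinking windows, with every possible position of each window. A point that escapes infinitely many windows sees a neighboring curve return almost to the same value shortly afterwards. At a point that stays inside the windows, its own curve becomes flat.

\begin{lem}\label{family}
Let $D\subset E$ be closed, bounded and convex. Let $g:\R\to E$ be $1$-periodic and almost nowhere differentiable, with $g(0)=0$ and slopes in $D$. Then there are a nonempty, totally disconnected compact set $\Lambda\subset[0,1]$ and a continuous map $(s,\lambda)\mapsto x_\lambda(s)$ from $\R\times\Lambda$ to $E$ with the following properties.
\begin{enumerate}[\rm(i)]
\item Each $x_\lambda$ is $1$-periodic and almost nowhere differentiable, with slopes in $D$.
\item For no probability measure $\nu$ on $\Lambda$ is $s\mapsto\int x_\lambda(s)\,d\nu(\lambda)$ an arc on $[0,1]$.
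\item For each $\varepsilon\in\{-1,1\}$ there is a separably valued Borel map $v_\varepsilon:\R\times\Lambda\to D$ such that every $(s,\lambda)$ admits $h_n\downarrow0$ and $\lambda_n\in\Lambda$ with
$$
\lambda_n=\lambda+o(h_n),\qquad x_{\lambda_n}(s+\varepsilon h_n)=x_\lambda(s)+\varepsilon h_nv_\varepsilon(s,\lambda)+o(h_n).
$$
\end{enumerate}
\end{lem}

\begin{proof}
Periodicity gives $0\in D$. After rescaling the norm we may assume $D\subset B$. The construction stays in the separable closed linear span of $g(\R)$.

\textit{Step 1: Construction.} Let $\beta$ be the infimum, over all arcs $u$, of the total variation of $g/2-u$ on $[0,1]$. Since $L^1([0,1],E)$ is complete and $g$ is not an arc, $\beta>0$. Choose a negative integer power $\ell_1$ of $2$ with $8\ell_1<\min\{1,\beta\}$, and put
$$
\ell_{n+1}=\ell_n^3,\qquad Z_n=\ell_{n+1}\Z,\qquad\Sigma=\prod_{n\ge1}\bigl(Z_n\cap[0,1)\bigr).
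$$
Note that $\sum_{m\ge n}\ell_m\le2\ell_n$. An \textit{$n$-cell} is a closed interval between consecutive points of $Z_n$. For $\tau\in Z_n$, the sign $\varepsilon_n(\tau)=(-1)^{\tau/\ell_{n+1}}$ depends only on $\tau$ modulo $1$.

Fix $a=(\tau_n)\in\Sigma$ and define
\begin{align*}
J_n&=\{s\in\R\mid\mathrm{dist}(s,\tau_n+\Z)<\ell_n\},\\
\omega_n(s)&=s+\varepsilon_n(\tau_n)\,\ell_n\max\{\ell_n-\mathrm{dist}(s,\tau_n+\Z),0\}.
\end{align*}
The closure $\overline{J_n}$ is a union of $n$-cells. The map $\omega_n$ is an increasing homeomorphism of $\R$ that equals the identity off $J_n$ and moves points by at most $\ell_n^2$. On each $n$-cell it is affine with slope $1$ or $1\pm\ell_n$. Moreover, $\omega_n(Z_n)\subset\ell_n^4\Z\subset Z_{n+1}$.

Start with $\gamma_0=g/2$. Given $\gamma_{n-1}$, let $\eta_n=\gamma_{n-1}$ off $J_n$, and on each $n$-cell $I\subset\overline{J_n}$ let
$$
\eta_n(s)=P_I(s)+\ell_n\ell_{n+1}\,g(s/\ell_{n+1}),
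$$
where $P_I$ is the affine function agreeing with $\gamma_{n-1}$ at the endpoints of $I$. Then $\eta_n$ is continuous and equals $\gamma_{n-1}$ on $Z_n$. Put $\gamma_n=\eta_n\circ\omega_n^{-1}$. This function is $1$-periodic, equals $\gamma_{n-1}$ off $J_n$, and satisfies
\begin{equation}\label{return}
\gamma_n\bigl(\tau+\varepsilon_n(\tau)\ell_n^2\bigr)=\gamma_{n-1}(\tau)\quad\text{for $\tau\in\tau_n+\Z$}.
\end{equation}

By induction, $\eta_n$ and $\gamma_n$ have slopes in $\kappa_nD$, where $\kappa_0=1/2$ and $\kappa_n=(\kappa_{n-1}+\ell_n)/(1-\ell_n)$. Since $1+\kappa_n=\frac32\prod_{m\le n}(1-\ell_m)^{-1}\le2$, all these functions have slopes in $D$ and are $1$-Lipschitz. It follows that $\|\eta_n-\gamma_{n-1}\|_\infty\le\ell_{n+1}$ and $\|\gamma_n-\eta_n\|_\infty\le\ell_n^2$. Thus $\gamma_n$ converges uniformly to a $1$-periodic function $x_a$ with slopes in $D$, and
\begin{equation}\label{tail}
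\|x_a-\gamma_n\|_\infty\le2\sum_{m>n}\ell_m^2\le\ell_{n+1}.
\end{equation}
As $\gamma_n$ depends only on $\tau_1,\dots,\tau_n$, the map $(s,a)\mapsto x_a(s)$ is continuous.

Put $\lambda(a)=\sum_n\ell_{n+1}\tau_n$. If two sequences first differ at the index $n$, the $n$th terms differ by at least $\ell_{n+1}^2$ and the tails by at most $2\ell_{n+1}^3$. Hence $a\mapsto\lambda(a)$ is a homeomorphism of $\Sigma$ onto a set $\Lambda\subset[0,1]$. We write $x_{\lambda(a)}=x_a$.

\textit{Step 2: Properties (i) and (ii).} Each $\gamma_n$ is almost nowhere differentiable, by induction. The difference $x_a-\gamma_n$ is $2$-Lipschitz and vanishes off $\bigcup_{m>n}J_m$, a set of measure at most $4\ell_{n+1}$ in each period. By \eqref{van}, it has derivative $0$ a.e.\ off that set. Letting $n\to\infty$ proves (i). For $n=0$, \eqref{van} shows that $x_a-g/2$ has variation at most $8\ell_1<\beta$ on $[0,1]$. Averaging over $a$ preserves this bound, which proves (ii).

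\textit{Step 3: Property (iii) at untrapped points.} Call $(s,a)$ \textit{trapped} if $[s-\ell_{n+1},s+\ell_{n+1}]\subset J_n$ for all large $n$. The trapped points form a Borel set.

If $(s,a)$ is not trapped, then for infinitely many $n$ the functions $\gamma_n$ and $\gamma_{n-1}$ agree at some point within $\ell_{n+1}$ of $s$. For such $n$, \eqref{tail} gives
$$
\|x_a(s)-\gamma_{n-1}(s)\|\le3\ell_{n+1}.
$$
Choose $\tau\in Z_n$ with $|\tau-s|\le\ell_{n+1}$ and $\varepsilon_n(\tau)=\varepsilon$. Let $b\in\Sigma$ be obtained from $a$ by replacing $\tau_n$ with $\tau$ modulo $1$. The function $\gamma_{n-1}$ is the same for $a$ and $b$. Applying \eqref{return} and \eqref{tail} to $b$ gives
$$
\|x_b(s+\varepsilon\ell_n^2)-\gamma_{n-1}(s)\|\le3\ell_{n+1}.
$$
Therefore $\|x_b(s+\varepsilon\ell_n^2)-x_a(s)\|\le6\ell_n^3$, while $|\lambda(b)-\lambda(a)|\le\ell_n^3$. So (iii) holds with $v_\varepsilon=0$ and steps $\ell_n^2$ along these $n$.

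\textit{Step 4: Property (iii) at trapped points.} Let $(s,a)$ be trapped, fix a large $n$, and let $J$ be the component of $J_n$ containing $s$. For an $n$-cell $I\subset\overline J$, put $I_n=\omega_n(I)$ and $I_m=\omega_m(I_{m-1})$ for $m>n$. The intervals $I_n$ tile $\overline J$, and each $I_{m-1}$ is a union of $m$-cells.

Let $z_I$ be the slope of $P_I$. The slopes of $\eta_n$ on $I$ lie in $z_I+\ell_nB$. Passing from $\eta_m$ to $\gamma_m$ changes corresponding slopes by at most $\ell_m$. Passing from $\gamma_{m-1}$ to $\eta_m$ on a union of $m$-cells enlarges a ball containing all slopes by at most $\ell_m$ in radius. Hence the slopes of $\gamma_m$ on $I_m$ lie in $z_I+4\ell_nB$ for every $m\ge n$.

The endpoints of $I_m$ converge, and their total displacement from those of $I_n$ is at most $\sum_{m>n}\ell_m^2<\ell_{n+1}$. The finitely many limit intervals are consecutive, so they cover a neighborhood of $s$. On the limit interval that comes from $I$, the slopes of $x_a$ lie in $z_I+4\ell_nB$. One of these intervals contains $s$ and $s+\varepsilon h$ for all small $h>0$. Since $n$ is arbitrarily large, $(x_a(s+\varepsilon h)-x_a(s))/(\varepsilon h)$ is Cauchy as $h\downarrow0$. Let $v_\varepsilon\in D$ be its limit. Then (iii) holds with $\lambda_n=\lambda(a)$. The map $v_\varepsilon$ is Borel, being a pointwise limit of continuous maps on the trapped set and zero elsewhere.
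\end{proof}

\subsection{Constant Velocity Sets}
A closed set is \textit{boundedly compact} if its closed bounded subsets are norm compact. Our first main result concerns the inclusion $x'\in C$. We exclude the case $0\in C$, in which constant arcs are solutions.

\begin{prop}\label{const}
Let $C\subset E$ be nonempty, closed, bounded and convex, with $0\notin C$.
\begin{enumerate}[\rm(i)]
\item If $C$ has the RNP and $X$ is boundedly compact with $C\cap T_X(y)\ne\emptyset$ for all $y\in X$, then $x'\in C$ has an admissible arc from every point of $X$.
\item If $C$ fails the RNP, then there is a nonempty boundedly compact set $X\subset E$ with $C\cap T_X(y)\ne\emptyset$ for all $y\in X$ in which every arc is constant. In particular, $x'\in C$ has no solution in $X$ on any nondegenerate interval.
\end{enumerate}
\end{prop}

\begin{proof}
Part (i) is a case of Theorem \ref{pos}. For (ii), take $c$ and $g$ from Lemma \ref{curve} and apply Lemma \ref{family} with $D=C-c$. The linear span of $c$ and all the vectors $x_\lambda(s)$ is $\sigma$-compact. Since $E$ is infinite dimensional, Baire's theorem gives a vector $e$ outside it. Put
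$$
\Phi(s,\lambda)=sc+x_\lambda(s)+\lambda e,\qquad X=\Phi(\R\times\Lambda).
$$
Each $\Phi(\cdot,\lambda)$ has slopes in $C$ and is therefore bi-Lipschitz. By the choice of $e$, the point $\Phi(s,\lambda)$ determines $\lambda$. Thus $\Phi$ is continuous and injective, and $\|\Phi(s,\lambda)\|\to\infty$ uniformly in $\lambda$ as $|s|\to\infty$. Hence $\Phi$ is a homeomorphism onto $X$, and $X$ is boundedly compact. By Lemma \ref{family}(iii), $c+v_1(s,\lambda)\in C\cap T_X(\Phi(s,\lambda))$.

Let $x:I\to X$ be an arc. Since $\Lambda$ is totally disconnected, $x(t)=\Phi(\theta(t),\lambda)$ for a fixed $\lambda$, and $\theta$ is locally absolutely continuous. Let $S$ be the set of interior points of $I$ at which $x'$ and $\theta'$ exist and $\theta'\ne0$. Then $\theta(I\setminus S)$ is null. For $t\in S$, the Lipschitz property gives
$$
\Phi(\theta(t)+h\theta'(t),\lambda)=x(t+h)+o(h)=x(t)+hx'(t)+o(h),
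$$
so $x_\lambda$ is differentiable at $\theta(t)$. By Lemma \ref{family}(i), $\theta(S)$ is null as well. The interval $\theta(I)$ is therefore a single point.
\end{proof}

For the rest of the paper, whenever $E$ fails the RNP we fix $(e_n,f_n)$ and $E_0$ as in Lemma \ref{codim} and put $B_0=B\cap E_0$. Lemma \ref{curve}, applied to $\frac12B_0$, gives a function $g$ with slopes in $B_0$. We let $x_\lambda$ and $v_\varepsilon$ be the $E_0$-valued maps given by Lemma \ref{family} for $D=B_0$.

\begin{cor}\label{compact}
If $E$ fails the RNP, then there are a norm compact set $X$ and an autonomous, Vietoris upper semicontinuous $\Gamma$ with finitely many values such that Assumption \ref{A1} holds but $x'\in\Gamma(x)$ has no solution in $X$ on any nondegenerate interval.
\end{cor}

\begin{proof}
Let $w$ be a $1$-periodic function that runs once per period, at constant speed, around the triangle with vertices $0,e_1,e_2$. The map $\Phi(s,\lambda)=w(s)+x_\lambda(s)+\lambda e_3$ induces a homeomorphism of $(\R/\Z)\times\Lambda$ onto a compact set $X$. Put
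$$
\Gamma(\Phi(s,\lambda))=\mathrm{co}\{w'_-(s),w'_+(s)\}+B_0.
$$
This value contains all nearby values and the contingent vector $w'_+(s)+v_1(s,\lambda)$, but it does not contain $0$. Each $\Phi(\cdot,\lambda)$ is locally bi-Lipschitz, so the preceding proof shows that all arcs in $X$ are constant.
\end{proof}

\subsection{Linear Systems on Compact Convex Sets}
Our second main result meets the convexity requirements of \cite{sa17}.

\begin{prop}\label{linear}
Suppose that $E$ fails the RNP. Then there are a norm compact convex set $X\subset E$, compact linear operators $A(t)$ on $E$, and closed bounded convex sets $C(t)\subset E$ such that:
\begin{enumerate}[\rm(i)]
\item $A$ is Lipschitz on $\Omega$ for the operator norm, and $C$ is Lipschitz for the Hausdorff distance;
\item $\Gamma(t,y)=A(t)y+C(t)$ satisfies Assumptions \ref{A1} and \ref{A2};
\item $(\mathrm{IVP}_T)$ has no solution for any $\xi_0\in X$ and any $T>0$.
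\end{enumerate}
\end{prop}

We use the familiar device of linearizing a motion by passing to the moments of a probability measure. One linear system will drive all the mass to the beginning of the curves $x_\lambda$, and a second will force it to move along them.

Let $K=[0,1]\times\Lambda$, $\rho_0=s$ and $\rho_1=1-s$. Let $\cP$ consist of the polynomials $s^j\lambda^l$ with $j+l\ge1$ and $(1-s)^j$ with $j\ge1$. Write $d_\varphi$ for the degree of $\varphi\in\cP$ in $s$, so that $|\partial_s\varphi|\le d_\varphi$ on $K$. Index an infinite subfamily of the biorthogonal sequence as $(e_\varphi,f_\varphi)_{\varphi\in\cP}$, and fix $\delta>0$. Rescale the pairs one after another, in order of increasing degree and preserving biorthogonality, so that
$$
\sum_{\varphi\in\cP}(\deg\varphi)\|e_\varphi\|\le1,\qquad\sum_{j\ge2}j\,\|f_{\rho_i^{j-1}}\|\,\|e_{\rho_i^j}\|\le\delta\quad(i=0,1).
$$
Define
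\begin{align*}
\Psi(s,\lambda)&=x_\lambda(s)+\sum_{\varphi\in\cP}\varphi(s,\lambda)e_\varphi,\\
Y&=\Bigl\{\int_K\Psi\,d\mu\Bigm|\mu\text{ is a probability measure on }K\Bigr\}.
\end{align*}
The series is a $C^1$-function on $[0,1]^2$, and $Y$ is norm compact and convex. Since $\langle f_\varphi,\int\Psi\,d\mu\rangle=\int\varphi\,d\mu$, the numbers $\langle f_\varphi,y\rangle$ determine both the point $y\in Y$ and the measure representing it. For $i=0,1$, put
\begin{align*}
A_iy&=-\sum_{j\ge2}j\,\langle f_{\rho_i^{j-1}},y\rangle\,e_{\rho_i^j},\\
C_i&=B_0+\Bigl\{\sum_{\varphi\in\cP}c_\varphi e_\varphi\Bigm||c_\varphi|\le d_\varphi\text{ for all $\varphi$},\ c_{\rho_i^j}=0\text{ for $j\ge2$}\Bigr\},
\end{align*}
and $\Gamma_i(y)=A_iy+C_i$. The operator $A_i$ is compact with $\|A_i\|\le\delta$. The set $C_i\subset2B$ is convex, and it is closed because the second summand is compact.

\begin{lem}\label{block}
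\begin{enumerate}[\rm(i)]
\item $\Gamma_i(y)\cap T_Y(y)\ne\emptyset$ for all $y\in Y$ and $i=0,1$.
\item No arc $y:[0,4]\to Y$ satisfies $y'\in\Gamma_0(y)$ a.e.\ on $[0,2]$ and $y'\in\Gamma_1(y)$ a.e.\ on $[2,4]$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $\varepsilon=-1$ if $i=0$ and $\varepsilon=1$ if $i=1$, so that $\varepsilon\partial_s(\rho_i^j)=-j\rho_i^{j-1}$. Define a bounded Borel map $u$ on $K$ by
$$
u=\varepsilon\Bigl(v_\varepsilon+\sum_{\varphi\in\cP}(\partial_s\varphi)e_\varphi\Bigr)\ \text{ where $\rho_i>0$},\qquad u=0\ \text{ where $\rho_i=0$}.
$$
In both cases $u\in A_i\Psi+C_i$. By Lemma \ref{family}(iii), $u\in T_Y(\Psi)$ at every point of $K$. For $y=\int\Psi\,d\mu$, the vector $z=\int u\,d\mu$ thus belongs to $\Gamma_i(y)$. If $p\in E^*$ is maximized over $Y$ at $y$, then it is maximized at $\Psi(s,\lambda)$ for $\mu$-a.e.\ $(s,\lambda)$. Hence $\langle p,u\rangle\le0$ holds $\mu$-a.e., and $z\in T_Y(y)$ by \eqref{polar}.

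(ii) Suppose that $y$ is such an arc, and let $\mu_t$ represent $y(t)$. Since $d_{\lambda^l}=0$, all moments of the $\lambda$-marginal of $\mu_t$ are constant. So this marginal is a fixed measure $\nu$. While $y'\in\Gamma_i(y)$, the moments $m_j(t)=\int\rho_i^j\,d\mu_t$ satisfy
\begin{equation}\label{mom}
|m_1'|\le1,\qquad m_j'=-jm_{j-1}\quad(j\ge2).
\end{equation}

Consider $[0,2]$, where $i=0$. Suppose that $0<r\le1$ and $m_j(2-2r)\le r^j$ for all $j\ge2$; this is true for $r=1$. These moments are nonincreasing, so $\mu_t$ is carried by $\{s\le r\}$ for $2-2r\le t\le2$. For such $t$ we have $m_{j-1}\ge m_j/r$, and hence $m_j'\le-jm_j/r$. Therefore
$$
m_j(2-r)\le\exp(-j)\,r^j\le(r/2)^j.
$$
Iterating with $r=1,\frac12,\frac14,\dots$ gives $m_2(2)=0$. Thus $\mu_2$ is carried by $\{s=0\}$.

Now consider $[2,4]$, where $i=1$ and $m_1(2)=m_2(2)=1$. The variance $V=m_2-m_1^2$ is nonnegative, and \eqref{mom} gives $V'=-2m_1(1+m_1')\le0$. Hence $V=0$. Since $m_1>0$ on $[2,3)$, it follows that $m_1'=-1$ a.e.\ there. So $\mu_{2+r}$ is carried by $\{s=r\}$ for $0\le r\le1$, and
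$$
y(2+r)=\int_\Lambda x_\lambda(r)\,d\nu(\lambda)+\sum_{\varphi\in\cP}\Bigl(\int_\Lambda\varphi(r,\lambda)\,d\nu(\lambda)\Bigr)e_\varphi.
$$
The last sum is a $C^1$-function of $r$. The first term is therefore an arc on $[0,1]$, contrary to Lemma \ref{family}(ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{linear}]
For $k\ge1$, let $I_{k0}$ and $I_{k1}$ be the left and right halves of $[1/(k+1),1/k]$. Let $\alpha_{ki}$ be the tent function with support $I_{ki}$ and integral $2$. Choose $0<\delta_k\le2^{-k}$ so that $\delta_k\alpha_{k0}$ and $\delta_k\alpha_{k1}$ are $1$-Lipschitz. Split the biorthogonal sequence into infinitely many infinite subfamilies. Carry out the construction above with the $k$th subfamily and $\delta=\delta_k$, and mark the resulting objects with the superscript $k$. Put
\begin{gather*}
X=\Bigl\{\sum_{k\ge1}\delta_ky_k\Bigm|y_k\in Y^k\Bigr\},\\
A(t)=\sum_{k,i}\alpha_{ki}(t)A_i^k,\qquad C(t)=\sum_{k,i}\delta_k\alpha_{ki}(t)C_i^k.
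\end{gather*}
The sets $Y^k$ are compact, convex and uniformly bounded, so $X$ is norm compact and convex. At each time at most one $\alpha_{ki}$ is nonzero. Hence $A$ is $1$-Lipschitz, $C$ is $2$-Lipschitz, and the values of $C$ are closed and convex. This proves (i) and all of (ii) except the tangential condition.

The functionals $f_\varphi^k$ vanish on $Y^m$ for $m\ne k$. Thus, for $y=\sum_m\delta_my_m\in X$, the numbers $\langle f_\varphi^k,y\rangle$ determine $y_k$, and
$$
\Gamma(t,y)=\delta_k\alpha_{ki}(t)\,\Gamma_i^k(y_k)\quad\text{for $t\in I_{ki}$}.
$$
Also $\delta_k(Y^k-y_k)\subset X-y$, so $T_{Y^k}(y_k)\subset T_X(y)$. Lemma \ref{block}(i) gives the tangential condition for $t\in I_{ki}$. At all other times $\Gamma(t,y)=\{0\}$. This proves (ii).

Suppose that $x(t)=\sum_m\delta_my_m(t)$ solves $(\mathrm{IVP}_T)$, and take $k$ with $1/k<T$. On $I_{k0}\cup I_{k1}$ we have $\langle f_\varphi^m,x'\rangle=0$ a.e.\ for every $m\ne k$ and $\varphi\in\cP$, so these $y_m$ are constant. Hence $y_k$ is an arc there, with $y_k'\in\alpha_{ki}\Gamma_i^k(y_k)$ a.e.\ on $I_{ki}$. The new time
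$$
r(t)=\int_{1/(k+1)}^t(\alpha_{k0}+\alpha_{k1})
$$
maps $I_{k0}$ onto $[0,2]$ and $I_{k1}$ onto $[2,4]$. It is a homeomorphism, and a $C^1$-diffeomorphism on the interior of each half. As a function of $r$, the curve $y_k$ is Lipschitz and differentiable a.e., and it solves the two inclusions of Lemma \ref{block}(ii). This contradiction proves (iii).
\end{proof}

\begin{rem}
By Theorem \ref{convex}, no system as in Proposition \ref{linear} can be autonomous or Vietoris upper semicontinuous. Conversely, the dense subset in Theorem \ref{convex}(ii) need not be all of $X$. The variance argument in Lemma \ref{block} shows that an arc in $Y$ solving $y'\in\Gamma_1(y)$ from $\Psi(0,\lambda)$ must initially equal $\Psi(t,\lambda)$, which is almost nowhere differentiable.
\end{rem}

Theorem \ref{pos}, Corollary \ref{compact} and Proposition \ref{linear} together give the characterization.

\begin{cor}
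For a Banach space $E$, the following are equivalent.
\begin{enumerate}[\rm(a)]
\item $E$ has the RNP.
\item Every system satisfying Assumption \ref{A1} has an admissible arc from every initial state.
\item Every autonomous, Vietoris upper semicontinuous system on a norm compact set satisfying Assumption \ref{A1} has a solution on some nondegenerate interval.
\item For every Hausdorff upper semicontinuous system satisfying Assumptions \ref{A1} and \ref{A2}, the problem $(\mathrm{IVP}_T)$ has a solution for some $\xi_0\in X$ and some $T>0$.
\end{enumerate}
\end{cor}

In particular, with upper semicontinuity in the sense of Hausdorff, the two conditions on compactness of velocities can be deleted from \cite[Proposition 4.1]{sa17} if and only if $E$ has the RNP. With upper semicontinuity in the sense of Vietoris they can always be deleted, by Theorem \ref{convex}(i).

\end{document}
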